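# Differentially Private Conformal Prediction for Adaptively Chosen Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) allows conformal prediction to reuse data, at the cost of lowering the miscoverage level from $\alpha$ to about $e^{-\varepsilon}\alpha$. We determine what reuse must cost. Suppose $n$ records are used to calibrate $k$ models, each chosen after seeing the earlier prediction sets, and every set must have distribution-free coverage at least $1-\alpha$. We measure inefficiency by mean over-coverage plus mean squared coverage error, the two leading terms of excess set size. Up to logarithmic factors, the optimal inefficiency under $(\varepsilon,\delta)$-DP is

$$
\min\Big\{\frac kn,\frac1{\sqrt n}\Big\}+\frac{k}{(n\varepsilon)^2},
$$

capped at one. At a fixed privacy budget, the number of models that a dataset can calibrate therefore jumps from $n^{1/2}$ to $n^{3/2}$ as the tolerated inefficiency crosses $n^{-1/2}$. The upper bound rests on a private reweighting of the records. It replaces the $e^{-\varepsilon}$ correction by one of order $n^{-1/2}$, even for nearly $n^2$ models. At a fixed budget the lower bound also holds for non-private procedures.

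## 1 Introduction

Conformal prediction (CP) turns a fitted model into prediction sets with finite-sample coverage (Vovk et al., 2005). Its split form needs calibration records that have not influenced the model. This requirement is hard to maintain when a model is deployed, revised in light of its prediction sets, and calibrated again on the same records.

Wu et al. (2026) proposed using DP to justify reuse. If a model depends on the data through an $(\varepsilon,\delta)$-DP mechanism, those data can calibrate it at the reduced level $e^{-\varepsilon}(\alpha-\delta)$. Cho and Awan (2026) showed that a loss of this kind is sharp when only the DP guarantee is used. Releasing the threshold privately brings a further correction or coverage error (Angelopoulos et al., 2022; Romanus and Molinari, 2025). Wu et al. point out that their adjustment can be conservative, and they leave its refinement open.

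For one model, a small holdout is a cheap alternative to reuse. For many models it is not, so we ask how many adaptively chosen models one dataset can calibrate. This differs from selecting one model out of a given collection (Liang et al., 2024; Hegazy et al., 2025), because here every model is deployed and can shape the next.

The closest earlier work is in adaptive data analysis. DP answers $k$ adaptive mean queries to accuracy $a$ with $\tilde O(\sqrt k/a^2)$ records (Dwork et al., 2015; Bassily et al., 2016), and $\Omega(\sqrt k/a)$ records are necessary (Hardt and Ullman, 2014; Steinke and Ullman, 2015). A recent mechanism of Lyu, reported by Cohen and Stemmer (2026), needs $\tilde O(\sqrt k/a+a^{-4})$ records. Gribelyuk et al. (2026) address the question of whether $\tilde O(\sqrt k/a+a^{-2})$ suffice. That bound also follows from Proposition 9 below, and we claim no priority for it. We have not compared constructions with these two works, and our reweighting may overlap with theirs.

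Even optimal accuracy does not answer our question. An accuracy guarantee allows the whole error to be bias, so the level must be corrected by that amount. Marginal coverage requires a correction only for bias, while centered noise affects set size quadratically. The table shows the difference, for a fixed privacy budget and a tolerance $\Delta\ge n^{-1/2}$, with logarithms omitted.

| Approach | Inefficiency | Models at tolerance $\Delta$ |
|---|---|---|
| A fresh batch for each model | $k/n$ | $\Delta n$ |
| DP correction, with optimized budget | $k^{1/4}/\sqrt n$ | $\Delta^4n^2$ |
| Correction by the best possible accuracy | $1/\sqrt n+\sqrt k/n$ | $\Delta^2n^2$ |
| This paper (optimal) | $1/\sqrt n+k/n^2$ | $\Delta n^2$ |

Our contributions are the following.

- We give a private, polynomial-time calibrator whose level correction is $\tilde O(n^{-1/2})$. The correction depends on $k$ only through logarithms, and validity needs no regularity assumption.
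- We allow the models to be trained on the calibration records by any DP learner within the budget. If $r$ records are withheld from training, the correction is $\tilde O(r^{-1/2})$. Up to logarithms, a reserve sized for one calibration serves all $k$.
- We prove matching lower bounds. A valid procedure must either over-cover by order $n^{-1/2}$ or fluctuate as much as data splitting does.

Section 2 reviews the tools, Section 3 presents the procedures, and Section 4 states their guarantees. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Conformal Calibration

Records $Z=(X,Y)$ are drawn from an unknown distribution $P$ on $\mathcal Z$. We write $Pf$ for the population mean of $f$ and $S[f]$ for its mean over a sample $S$. Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. Constants $c,C>0$ depend only on $\alpha$.

A score $R:\mathcal Z\to[0,1]$ and a threshold $\hat q$ define the prediction set $\{y:R(x,y)\le\hat q\}$. Its coverage is $U=F(\hat q)$, where $F$ is the distribution function of $R(Z)$. Suppose the average set size is a function $\Lambda$ of the coverage, with $\Lambda'$ and $\Lambda''$ between positive constants. If $\mathbb EU\ge\tau$, Taylor's theorem gives

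$$
\mathbb E\Lambda(U)-\Lambda(\tau)\asymp \mathbb E(U-\tau)+\mathbb E(U-\tau)^2 .
$$

We use the right side as a measure of inefficiency that does not depend on the scale of the score.

### 2.2 Differential Privacy

Two datasets are adjacent if they differ by replacing one record. An interactive mechanism is $(\varepsilon,\delta)$-DP if, for every analyst, its transcript laws on adjacent datasets satisfy $p(E)\le e^\varepsilon p'(E)+\delta$ for all events $E$. Transcripts include the analyst's coins. We use four standard facts.

**(F1) Threshold tests** (Dwork and Roth, 2014, Theorem 3.23). Consider queries of sensitivity $d$. AboveThreshold perturbs its threshold once by $\mathrm{Lap}(2d/\varepsilon_1)$ and each query by a fresh $\mathrm{Lap}(4d/\varepsilon_1)$. It *fires*, and stops, when a noisy query first reaches the noisy threshold. It is $\varepsilon_1$-DP.

**(F2) Composition** (Dwork and Roth, 2014, Theorem 3.20). If $\ell\ge1$ and $\varepsilon_1\sqrt N\le1/4$, an adaptive composition of $N$ mechanisms that are each $\varepsilon_1$-DP is $(2\varepsilon_1\sqrt{N\ell},e^{-\ell})$-DP. The same holds for interleaved interactive $\varepsilon_1$-DP mechanisms with finite communication (Vadhan and Wang, 2021).

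**(F3) Interleaving.** Interleaving an $(\varepsilon_1,\delta_1)$-DP mechanism with an independent $(\varepsilon_2,\delta_2)$-DP mechanism is $(\varepsilon_1+\varepsilon_2,\delta_1+e^{\varepsilon_1}\delta_2)$-DP. To see this, change the input of one mechanism at a time and regard the other as part of the analyst.

**(F4) Comparison with the population.** Let $\Pi$ be an $(\varepsilon,\delta)$-DP transcript of an i.i.d. sample $S$, and let $0\le\phi_\Pi(z)\le K$. Then

$$
e^{-\varepsilon}\,\mathbb E P\phi_\Pi-\delta K\le \mathbb E S[\phi_\Pi]\le e^{\varepsilon}\,\mathbb E P\phi_\Pi+\delta K .
$$

This follows by exchanging one record with an independent copy. It is the comparison behind the correction of Wu et al.

## 3 Reusable Private Conformal Prediction

### 3.1 Problem Setup

A calibrator holds $n\ge2$ i.i.d. records. In round $t=1,\dots,k$, an analyst submits a score $R_t$ and receives a threshold $\hat q_t$. The score may depend on earlier thresholds, on the analyst's coins, and on $P$ itself. Let $F_t$ be its population distribution function, and put $U_t=F_t(\hat q_t)$.

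The calibrator is *valid* if $\mathbb EU_t\ge\tau$ for every $P$, every analyst and every $t$. An analyst is *regular* if every $F_t$ has a density bounded by 2. Regularity is used only to measure efficiency, since atoms can force coverage away from $\tau$. Define

$$
B=\sup\mathbb E(U_t-\tau),\qquad V=\sup\mathbb E(U_t-\tau)^2,
$$

with suprema over $P$, regular analysts and $t\le k$. The inefficiency is $B+V$.

Throughout, $0<\delta\le\varepsilon\le1$, and

$$
J=\lceil7\log n\rceil,\qquad Q=4Jk,\qquad \ell=\log(8Qn^5/\delta)=O(\log(nk/\delta)).
$$

Our calibrators access the data through at most $Q$ queries $f:\mathcal Z\to[0,1]$.

### 3.2 Private Rebalancing

Choose a reserve size $r$ with $216\ell^2/\varepsilon^2\le r\le n/2$, and set

$$
m=\lfloor r/\ell\rfloor,\qquad L=\Big\lfloor\log_2\frac{m\varepsilon^2}{108\ell}\Big\rfloor,\qquad \gamma=\frac{16\ell}{\sqrt m},\qquad N_j=2^{L-j}.
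$$

Then $m\ge108$, $L\ge0$, $2^{L+1}\le m$ and $L+8\le\ell$. Form blocks $S_1,\dots,S_L$ of size $m$. The main block $S_0$ holds the remaining records, of which there are at least $n-r$.

Block $j$ carries a function $v_j:\mathcal Z\to\mathbb R$, initially zero. It estimates $Pf$ by

$$
a_j(f)=S_j[w(v_j)f],\qquad w(v)=\min\{3,\max\{0,1+v\}\}.
$$

For $0\le j<L$, *edge* $j$ joins blocks $j$ and $j+1$. It runs AboveThreshold with threshold $2\gamma$, threshold noise $\mathrm{Lap}(4/\sqrt m)$ and query noise $\mathrm{Lap}(8/\sqrt m)$. These tests and the functions $v_j$ persist from one call of Algorithm 1 to the next.

> **Algorithm 1: Balance$(f)$**
>
> 1. Sweep over the edges $j$ and the signs $\kappa\in\{-1,1\}$, submitting $\kappa\,(a_j(f)-a_{j+1}(f))$ to the test of edge $j$.
> 2. As soon as a test fires, publish $(j,\kappa)$ and update
> $$v_j\leftarrow v_j-\kappa\gamma f,\qquad v_{j+1}\leftarrow v_{j+1}+\tfrac12\kappa\gamma f.$$
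> If edge $j$ has now fired $N_j$ times, freeze all weights and stop all testing permanently. Otherwise give edge $j$ a new test and restart the sweep.
> 3. Return after a sweep in which nothing fires.

The functions $v_j$ are determined by the public transcript. Only their values on the corresponding blocks need to be stored.

Updates triggered by threshold tests go back to private multiplicative weights (Hardt and Rothblum, 2010) and the reusable holdout (Dwork et al., 2015). Here disagreeing blocks move toward each other. Each successive edge may fire half as often, so the last block is barely exposed.

### 3.3 Two Query Mechanisms

Each mechanism comes with a bias bound $b$ and an error bound $s$, justified in Proposition 9.

**Rebalanced mechanism.** On query $f$, run Balance$(f)$ and return $a_0(f)+\mathrm{Lap}(\sigma)$, where

$$
\sigma=\frac{48\sqrt{Q\ell}}{n\varepsilon},\qquad b=\frac{48\ell^2}{\sqrt m},\qquad s=b+\sigma\ell .
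$$

This mechanism also permits *in-sample training*. The analyst may interact with any learner that reads $S_0$ and is $(\varepsilon/4,e^{-\ell})$-DP over the whole interaction.

**Hidden splitting.** Draw $\nu\sim\mathrm{Poisson}(n/2)$. Assign each of the first $\min\{\nu,n\}$ records independently and uniformly to one of $Q$ batches, and keep the assignment secret. Answer the $i$th query by summing it over batch $i$, adding $\mathrm{Lap}(1/\varepsilon_*)$, and dividing by $\mu$, where

$$
\mu=\frac n{2Q},\qquad \varepsilon_*=\min\Big\{1,\frac{\varepsilon\sqrt Q}{9\sqrt\ell}\Big\},\qquad b=\frac1n,\qquad s=\sqrt{\frac{2\ell}\mu}+\frac{2\ell}{\varepsilon_*\mu}.
$$

This uses privacy amplification by random allocation (Balle et al., 2020; Feldman and Shenfeld, 2025).

### 3.4 Prediction Sets

Noisy bisection alone could convert noise of size $s$ into bias of size $s$. Algorithm 2 instead brackets the quantile and randomizes between the two ends, using a variant of the two-coin method (Gonçalves et al., 2017).

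> **Algorithm 2: Calibration of a score $R$**
>
> If $11s\ge\min\{\alpha,\tau\}$, return $1$ with probability $\tau$ and $-1$ otherwise. If not, set
> $$\tau'=\tau+6b+1/n,\qquad f_q=\min\{1,\max\{0,n^2(q-R)\}\}.$$
>
> 1. For each target $u=\tau'\pm4s$, perform $J$ bisection steps on $[0,2]$. At midpoint $q$, query $f_q$, and keep the left half exactly when the answer is at least $u$. Call the final right endpoints $q_\pm$.
> 2. Repeat at most $J$ times. Query $f_{q_-}$ and $f_{q_+}$, obtaining $A_-$ and $A_+$. Let $\tilde x$ and $\tilde y$ be $\tau'-A_-$ and $A_+-\tau'$, clipped to $[s,7s]$. Return $q_+$ with probability $\tilde x/(14s)$, return $q_-$ with probability $\tilde y/(14s)$, and otherwise continue.
> 3. If nothing was returned, return $q_+$.

Combining Algorithm 2 with the two mechanisms gives the *rebalanced calibrator* and the *hidden-splitting calibrator*. Both use polynomially many arithmetic operations and evaluate scores only at the records.

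## 4 Theoretical Guarantees

Every statement about the rebalanced calibrator allows in-sample training.

### 4.1 Privacy Guarantee

**Theorem 1.** Both calibrators are $(\varepsilon,\delta)$-DP over all $k$ rounds. For the rebalanced calibrator, this includes the outputs of the learner.

### 4.2 Coverage Guarantees

After an $\varepsilon$-DP computation, the plain mean of an adaptively chosen function can be wrong by order $\varepsilon$. The rebalanced mean has no such term.

**Theorem 2.** Let an analyst interleave at most $Q$ calls to Balance with any $(\varepsilon/2,3e^{-\ell})$-DP interactive mechanism $\mathcal M$ on $S_0$. With probability at least $1-1/(8n)$, every call Balance$(f)$ ends with

$$
|a_0(f)-Pf|\le48\ell^2/\sqrt m .
$$

In the proof, each firing lowers a potential, and (F4) limits how far the potential can fall. Thus the factor $e^\varepsilon$ bounds the number of repairs, and it no longer enters the coverage level.

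**Theorem 3.** Both calibrators are valid. For every $P$, every analyst and every $t\le k$, the $t$th prediction set covers a new record with probability at least $1-\alpha$.

### 4.3 Efficiency Analysis

**Theorem 4.** The hidden-splitting calibrator satisfies

$$
B\le\frac Cn,\qquad V\le C\Big(\frac{k\ell^2}n+\frac{k\ell^4}{(n\varepsilon)^2}\Big).
$$

The rebalanced calibrator with reserve $r$ satisfies

$$
B\le\frac{C\ell^{5/2}}{\sqrt r},\qquad V\le C\Big(\frac{\ell^5}r+\frac{k\ell^4}{(n\varepsilon)^2}\Big).
$$

The next theorem shows that there is essentially nothing to gain between these two options. It makes no restriction on running time.

**Theorem 5.** Let $\mathcal Z=[0,1]^2$. Every valid calibrator has the following properties.

1. Either $B\ge c/\sqrt n$ or $V\ge c\min\{1,k/n\}$. In both cases $V\ge c/n$.
2. $V\ge c\min\{1,k/n^2\}$. If the calibrator is $(\varepsilon,\delta)$-DP, then $V\ge c\min\{1,k/(n\varepsilon)^2\}$.

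Part 1 exploits the fact that validity must hold against every analyst. Part 2 adapts the fingerprinting method (Bun et al., 2014; Steinke and Ullman, 2015). Together with Theorem 4, they give the main result.

**Corollary 6.** Let $\Delta^*$ be the infimum of $B+V$ over valid $(\varepsilon,\delta)$-DP calibrators on $[0,1]^2$. Then $c\Delta_0\le\Delta^*\le C\ell^5\Delta_0$, where

$$
\Delta_0=\min\Big\{1,\ \min\Big\{\frac kn,\frac1{\sqrt n}\Big\}+\frac k{(n\varepsilon)^2}\Big\}.
$$

Without a privacy constraint, the same bounds hold with $\varepsilon=1$ and $\delta=1/n$.

For fixed $\varepsilon$ there are three regimes, up to logarithms:

- For $k\le\sqrt n$, splitting is optimal and the inefficiency is $k/n$.
- For $\sqrt n\le k\le n^{3/2}$, the inefficiency stays at $n^{-1/2}$, so additional models cost nothing.
- For $n^{3/2}\le k\le n^2$, the inefficiency is $k/n^2$.

## 5 Discussion

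The results support the proposal of Wu et al. (2026) that privacy can make data reuse pay, and they identify when it does. At a fixed budget, reusing calibration data does not improve the rate for fewer than $\sqrt n$ models. Beyond that point it improves the rate by a factor that grows to $n$. No non-private procedure does better by more than logarithmic factors.

The results concern rates. The constants and logarithms in the rebalanced calibrator are large, and we report no experiments. We treat fixed $\alpha$, $\varepsilon\le1$ and $\delta>0$. In-sample training leaves out a reserve, although the reserve can be a vanishing fraction of the data. The fingerprinting bound uses a rich class of scores, so restricted model classes may support more calibrations.

## Appendix A. Theoretical Guarantees for Private Rebalancing

For the analysis, define the *audited run* by adding an edge $L$ between block $L$ and the population. Put $a_{L+1}(f)=Pf$ and recall that $N_L=1$. This edge is tested in every sweep like the others, and its firing updates only $v_L$. The audited run stops right after the update at which any edge $j$ reaches $N_j$ firings. Call this event $H$. With shared coins, the real and audited runs coincide outside $H$.

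### A.1 Two Lemmas

**Lemma 7.** In the setting of Theorem 2, the real and audited transcripts are $(\varepsilon_j,\delta_j)$-DP in $S_j$, where

$$
(\varepsilon_0,\delta_0)=(\varepsilon,7e^{-\ell}),\qquad(\varepsilon_j,\delta_j)=\big(\sqrt{27\ell N_j/m},\,e^{-\ell}\big)\quad(1\le j\le L).
$$

Moreover, $\varepsilon_j\le\varepsilon$, $\ \sum_j\varepsilon_j^2/N_j\le\gamma^2/8$, and $\sum_j\delta_j\le\ell e^{-\ell}$.

*Proof.* Fix the other blocks. Each tested difference has sensitivity at most $3/m$ in $S_j$. By (F1), each test is $(1.5/\sqrt m)$-DP. Block $j$ takes part in at most $N_{j-1}+N_j=3N_j$ tests, or at most $N_0$ if $j=0$.

Regard everything other than these tests as the analyst. Once its coins are fixed, only finitely many transcripts are possible. By (F2), the tests are jointly $(\sqrt{27\ell N_j/m},e^{-\ell})$-DP. The first parameter is at most $\varepsilon/2$ by the choice of $L$, which also verifies the condition in (F2). For $j=0$, add $\mathcal M$ using (F3).

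The choice of $L$ also gives $\varepsilon^2/N_0\le8\cdot27\ell/m$. Therefore

$$
\sum_{j=0}^L\frac{\varepsilon_j^2}{N_j}\le(L+8)\frac{27\ell}m\le\frac{27\ell^2}m\le\frac{\gamma^2}8 .
$$

Finally, $\sum_j\delta_j=(L+7)e^{-\ell}\le\ell e^{-\ell}$. $\square$

Let $g(v)=\int_0^vw(u)\,du$, and define

$$
\Phi_j=S_j[g(v_j)]-Pv_j,\qquad\Psi=\sum_{j=0}^L\frac{\Phi_j}{N_j}.
$$

Each $\Phi_j$ is a clipped version of the least-squares objective for density-ratio estimation (Kanamori et al., 2009). The firing limits imply

$$
|v_j|\le2\gamma N_j,\qquad|g(v_j)|\le6\gamma N_j,\qquad|\Psi|\le8\gamma\ell. \tag{1}
$$

**Lemma 8.** At the end of the audited run,

$$
\mathbb E[\mathbf 1_H\Psi]\ge-\frac{\gamma^2}8\Pr(H)-12\gamma\ell e^{-\ell}.
$$

*Proof.* Both $H$ and $v_j$ are functions of the transcript. Apply (F4) to the positive and negative parts of $\mathbf 1_Hg(v_j)$. By (1),

$$
\mathbb E[\mathbf 1_H\Phi_j]\ge\mathbb E\Big[\mathbf 1_HP\big(e^{-\varepsilon_j}g(v_j)_+-e^{\varepsilon_j}g(v_j)_--v_j\big)\Big]-12\gamma N_j\delta_j .
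$$

For $v\ge0$, the integrand is $e^{-\varepsilon_j}g(v)-v$. This is convex and is minimized where $w(v)=e^{\varepsilon_j}<3$. For $v\le0$, the integrand is $e^{\varepsilon_j}g(v)-v$, which is minimized where $w(v)=e^{-\varepsilon_j}$. At both minimizers $g(v)=v+v^2/2$, and both minima equal $1-\cosh\varepsilon_j\ge-\varepsilon_j^2$. Hence

$$
\mathbb E[\mathbf 1_H\Phi_j]\ge-\varepsilon_j^2\Pr(H)-12\gamma N_j\delta_j .
$$

Divide by $N_j$, sum over $j$, and apply Lemma 7. $\square$

### A.2 Proof of Theorem 2

**Step 1: The test noise.** There are at most $\sum_jN_j\le m$ tests and at most $m$ firings. Hence there are at most $Q+m$ sweeps, each with at most $2(L+1)\le m$ comparisons. In total the tests draw at most $3Qm^2$ Laplace variables.

Let $E$ be the event that all of these have magnitude at most $\gamma/2$. Then $\Pr(E^c)\le3Qm^2e^{-\ell}$. On $E$, a firing implies $\kappa(a_j(f)-a_{j+1}(f))\ge\gamma$. Also on $E$, a sweep without a firing implies $|a_j(f)-a_{j+1}(f)|\le3\gamma$ for all $j\le L$.

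**Step 2: Each firing lowers the potential.** Since $w$ is 1-Lipschitz and $0\le f\le1$, replacing $v_j$ by $v_j+uf$ changes $\Phi_j$ by at most

$$
u\,(a_j(f)-Pf)+u^2/2 .
$$

Suppose edge $j<L$ fires. Because $1/N_{j+1}=2/N_j$, the terms in $Pf$ cancel. On $E$, the change in $\Psi$ is therefore at most

$$
\frac1{N_j}\Big(-\kappa\gamma\,(a_j(f)-a_{j+1}(f))+\frac{\gamma^2}2+\frac{\gamma^2}4\Big)\le-\frac{\gamma^2}{4N_j}.
$$

The same bound holds for edge $L$, since $a_{L+1}(f)=Pf$. Initially $\Psi=0$, and on $H$ some edge $j$ has fired $N_j$ times. Thus $\Psi\le-\gamma^2/4$ on $H\cap E$. By (1),

$$
\mathbb E[\mathbf 1_H\Psi]\le-\frac{\gamma^2}4\Pr(H)+\Big(\frac{\gamma^2}4+8\gamma\ell\Big)\Pr(E^c).
$$

**Step 3: Combination.** Compare this with Lemma 8 and use $\ell/\gamma=\sqrt m/16$. We obtain

$$
\Pr(H)\le(2+4\sqrt m)\Pr(E^c)+6\sqrt m\,e^{-\ell}.
$$

It follows that

$$
\Pr(H\cup E^c)\le27Qm^{5/2}e^{-\ell}\le Qm^4e^{-\ell}\le\frac1{8n}.
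$$

Outside this event, the real and audited runs agree, and every call ends with a sweep in which nothing fires. Summing over the $L+1$ edges gives

$$
|a_0(f)-Pf|\le3\gamma(L+1)\le48\ell^2/\sqrt m. \qquad\square
$$

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 1

Algorithm 2 sees the data only through query answers, so it suffices to treat the two mechanisms.

**Rebalanced mechanism.** Given the public function $w(v_0)f$, its mean over $S_0$ has sensitivity at most $6/n$. Each answer is therefore $\varepsilon/(8\sqrt{Q\ell})$-DP. By (F2), all the answers together are $(\varepsilon/4,e^{-\ell})$-DP. By (F3), the answers and the learner form an $(\varepsilon/2,3e^{-\ell})$-DP mechanism $\mathcal M$. Every record lies in one block, so Lemma 7 gives $(\varepsilon,7e^{-\ell})$-DP overall, and $7e^{-\ell}\le\delta$.

**Hidden splitting.** Fix $\nu$ and the assignments of all records except the one being replaced. If that record is unused, there is nothing to prove. Otherwise let $p_0$ be the transcript law without it, and let $p_z$ be the law when it has value $z$.

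Assigning the record to batch $i$ changes only the $i$th conditional density. Hence

$$
\frac{dp_z}{dp_0}=\frac1Q\sum_{i=1}^Q\lambda_i,
$$

where $\lambda_i\in[e^{-\varepsilon_*},e^{\varepsilon_*}]$ has conditional mean one under $p_0$. We set $\lambda_i=1$ if query $i$ is never asked.

Since $|\lambda_i-1|\le2\varepsilon_*$, Azuma's inequality shows that this ratio lies within $\varepsilon/3$ of one, except with $p_0$-probability

$$
2\exp\big(-Q\varepsilon^2/(72\varepsilon_*^2)\big)\le2e^{-\ell}.
$$

Apply this to two values $z$ and $z'$. Outside the two exceptional events,

$$
\frac{dp_z}{dp_{z'}}\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\le e^\varepsilon .
$$

Their union has $p_z$-probability at most $4e\cdot e^{-\ell}\le\delta$. $\square$

### B.2 Proofs of Theorems 3 and 4

Call a responder *ideal* if each answer $A$ to a query $f$ satisfies

$$
|A-Pf|\le s\quad\text{surely},\qquad\big|\mathbb E[A\mid\text{history},f]-Pf\big|\le b .
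$$

An ideal responder may know $P$.

**Proposition 9.** Suppose $s\le1$. For either mechanism, every $P$ and every analyst, the transcript is within total variation distance $1/n$ of the transcript of the same analyst with an ideal responder.

*Proof.* For the rebalanced mechanism, clip $a_0(f)-Pf$ to $[-b,b]$ and clip the fresh Laplace noise to $[-\sigma\ell,\sigma\ell]$. The clipped noise is still centered, so the resulting responder is ideal. By Theorem 2, some clipping takes effect with probability at most $1/(8n)+Qe^{-\ell}\le1/n$.

For hidden splitting, first supply additional independent records if $\nu>n$. This happens with probability at most $e^{-n/6}$. The batches are then independent Poisson samples of mean size $\mu$. Given the history, the error $\xi=A-Pf$ is centered, and

$$
\mathbb E\xi^2\le\frac1\mu+\frac2{(\varepsilon_*\mu)^2}\le s^2 .
$$

By Bernstein's inequality for Poisson sums, the batch sum is within $\sqrt{2\mu\ell}+\ell$ of $\mu Pf$ except with probability $2e^{-\ell}$. Adding the Laplace tail gives $\Pr(|\xi|>s)\le3e^{-\ell}$.

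By Cauchy–Schwarz, clipping $\xi$ to $[-s,s]$ moves its mean by at most $s\sqrt{3e^{-\ell}}\le1/n$. The clipped responder is therefore ideal. The two runs differ with probability at most $e^{-n/6}+3Qe^{-\ell}$. This is at most $1/n$, because $s\le1$ forces $n\ge4Q\ell\ge30$. $\square$

*Proof of Theorems 3 and 4.* If $11s\ge\min\{\alpha,\tau\}$, Algorithm 2 has $\mathbb EU_t=\tau$, $B=0$ and $V\le1/4\le Cs^2$. Suppose this is not the case. For both mechanisms $1/n\le b\le s$, so both bisection targets lie in $(0,1)$.

We first analyze one round with an ideal responder, conditionally on its score and the earlier history. Put $G(q)=Pf_q$. This function is nondecreasing and $n^2$-Lipschitz, with $G(0)=0$, $G(2)=1$ and

$$
F(q-n^{-2})\le G(q)\le F(q). \tag{2}
$$

Bisection with target $u$ maintains $G(\text{left})\le u+s$ and $G(\text{right})\ge u-s$. At the end, these two values differ by at most $n^22^{1-J}\le1/n\le s$. Thus

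$$
x=\tau'-G(q_-)\in[2s,6s],\qquad y=G(q_+)-\tau'\in[2s,6s].
$$

In particular, the clipping in step 2 has no effect.

Given that a trial of step 2 is reached, its contribution to $\mathbb E[G(\hat q)-\tau']$ is

$$
\frac{y\,\mathbb E\tilde x-x\,\mathbb E\tilde y}{14s}.
$$

Since $|\mathbb E\tilde x-x|\le b$ and $|\mathbb E\tilde y-y|\le b$, this has magnitude at most $(x+y)b/(14s)\le6b/7$. Each trial returns with probability at least $1/7$, so the expected number of trials is at most 7. Step 3 is reached with probability at most $e^{-J/7}\le1/n$, and its contribution is nonnegative. Hence

$$
-6b\le\mathbb EG(\hat q)-\tau'\le6b+1/n,\qquad|G(\hat q)-\tau'|\le6s. \tag{3}
$$

By Proposition 9, passing to the real mechanism changes the mean of any $[0,1]$-valued function of the transcript by at most $1/n$. Then (2) and (3) give

$$
\mathbb EU_t\ge\tau'-6b-1/n=\tau,
$$

which proves Theorem 3.

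For a regular analyst, (2) gives $0\le F-G\le1/n$. Therefore

$$
B\le12b+4/n,\qquad V\le(14s)^2+1/n .
$$

Now substitute the values of $b$ and $s$, using $Q\le Ck\ell$ and $m\ge r/(2\ell)$. This gives the bounds for the rebalanced calibrator. For hidden splitting,

$$
s^2\le C\Big(\frac{Q\ell}n+\Big(\frac{Q\ell}n\Big)^2+\frac{Q\ell^3}{(n\varepsilon)^2}\Big).
$$

The middle term can be dropped from the bound on $V$, because $V\le1$. This proves Theorem 4. $\square$

### B.3 Proof of Theorem 5

**Step 1: Encoding a mean in a score.** Let $Y$ be uniform on $[0,1]$ and independent of $X$. We identify the finite covariate sets below with subsets of $[0,1]$. Put $h(q)=q(1-q)$ and $h_0=h(\tau)$.

For a function $f$ of $x$ with values in $[-1,1]$, let $R_f(x,y)$ be the unique $q\in[0,1]$ with $q+f(x)h(q)=y$. Its distribution function is

$$
F(q)=q+\theta h(q),\qquad\theta=Pf,
$$

which has density at most 2. Clipping $\hat q$ to $[0,1]$ does not change the coverage, so we assume $\hat q\in[0,1]$.

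Define $\hat\theta=(\tau-\hat q)/h_0$. Since $h$ is 1-Lipschitz and $|\hat q-\tau|\le|U-\tau|+|\theta|$,

$$
h_0(\hat\theta-\theta)=-(U-\tau)+\omega,\qquad|\omega|\le|\theta|\,(|U-\tau|+|\theta|), \tag{4}
$$

where $\omega=\theta(h(\hat q)-h_0)$.

**Step 2: Proof of part 1.** We may assume $\sqrt V\le h_0/8$. Let $X\in\{-1,1\}$ have mean $\theta\in\{-\theta_0,\theta_0\}$, where $\theta_0=h_0/(8\sqrt n)$. The analyst draws independent uniform signs $\zeta_t$ and submits the score for $f_t(x)=\zeta_tx$.

Fix either value of $\theta$. Let $\mathcal H_t$ contain the signs and thresholds up to round $t$, and put

$$
\beta_t^\pm=\mathbb E[U_t-\tau\mid\mathcal H_{t-1},\zeta_t=\pm1].
$$

Another regular analyst can follow this strategy until round $t-1$ and then choose the sign with the smaller $\beta_t^\pm$. Validity against that analyst gives $\mathbb E\min\{\beta_t^+,\beta_t^-\}\ge0$. Choosing the larger one instead gives $\mathbb E\max\{\beta_t^+,\beta_t^-\}\le B$. Consequently

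$$
\mathbb E|\beta_t^+-\beta_t^-|\le B .
$$

The conditional mean of $\zeta_t(U_t-\tau)$ given $\mathcal H_{t-1}$ is $(\beta_t^+-\beta_t^-)/2$. Subtracting it leaves martingale differences with second moments at most $V$. Hence

$$
\mathbb E\Big|\frac1k\sum_{t=1}^k\zeta_t(U_t-\tau)\Big|\le\frac B2+\sqrt{\frac Vk}.
$$

The estimator $\bar\theta=k^{-1}\sum_t\zeta_t\hat\theta_t$ is computed from the $n$ records without knowledge of $\theta$. By (4),

$$
h_0\,\mathbb E|\bar\theta-\theta|\le\frac B2+\sqrt{\frac Vk}+\frac{h_0\theta_0}4 .
$$

The two possible laws of the sample have Kullback–Leibler divergence at most $3n\theta_0^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So $\mathbb E|\bar\theta-\theta|\ge\theta_0/2$ for at least one of the two values of $\theta$. We conclude that

$$
\frac B2+\sqrt{\frac Vk}\ge\frac{h_0^2}{32\sqrt n}.
$$

This gives the stated alternative. Since $B\le\sqrt V$, it also gives $V\ge c/n$.

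**Step 3: The construction for part 2.** Let $\eta$ bound the total variation distance between transcripts on adjacent datasets. We can always take $\eta=1$. Under DP we can take $\eta=2\varepsilon$, since $1-e^{-\varepsilon}+\delta\le2\varepsilon$. Set

$$
\rho=\min\Big\{\frac{h_0}{20},\frac{\sqrt k}{100n\eta}\Big\}.
$$

It suffices to derive a contradiction from $\sqrt V\le h_0\rho/40$.

Let $N$ be large, and draw independent uniform keys $K^{(1)},\dots,K^{(N)}\in\{-1,1\}^k$. With probability $1-\rho$, the covariate is a dummy point with index 0. Otherwise it is $(i,K^{(i)})$ for a uniform $i\in\{1,\dots,N\}$. The bound $V$ holds for every choice of keys, so it also holds on average.

The analyst keeps a counter $T_i$ for each index, initially zero. Index $i\ge1$ is *active* while $|T_i|\le10\sqrt k$. In round $t$, the analyst draws $p_t$ uniformly from $[-1,1]$, and then independent signs $c_{ti}$ with mean $p_t$. It submits the score for

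$$
f_t(i,K)=K_tK_t^{(i)}c_{ti}\,\mathbf 1\{i\text{ active}\},\qquad K\in\{-1,1\}^k,
$$

with $f_t=0$ at all other points. Let $\hat p_t$ be $\hat\theta_t/\rho$ clipped to $[-1,1]$. The analyst adds $\hat p_t(c_{ti}-p_t)$ to every active counter. Thus $|T_i|\le12\sqrt k$ at all times, and $T_0=0$.

**Step 4: Counters of sampled indices grow.** Let $\mathcal I$ be the set of nonzero indices in the sample. For $i\notin\mathcal I$, the fresh key bit $K_t^{(i)}$ hides $c_{ti}$ from the calibrator. Given the past and the sample, $\hat p_t$ therefore depends on $(p_t,(c_{ti})_i)$ only through the signs of the active indices in $\mathcal I$.

It follows that, for $i\notin\mathcal I$, the counter $T_i$ is a centered martingale with $\mathbb ET_i^2\le k$. Inactive counters are frozen, so by Chebyshev's inequality such an index becomes inactive with probability at most $1/100$.

Write $\theta_t=Pf_t$, so that $|\theta_t|\le\rho$. For large $N$,

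$$
\mathbb E|\theta_t/\rho-p_t|\le N^{-1/2}+n/N+1/100\le1/50 .
$$

By (4),

$$
\mathbb E|\hat p_t-\theta_t/\rho|\le\frac{2\sqrt V/\rho+\rho}{h_0}\le\frac1{10}.
$$

Hence $\mathbb E|\hat p_t-p_t|\le0.12$.

Condition on the past and the sample, and let $\phi(p)=\mathbb E[\hat p_t\mid p_t=p]$. Differentiating the likelihood of the signs gives

$$
\mathbb E\Big[\hat p_t\sum_{i\in\mathcal I\text{ active}}(c_{ti}-p)\ \Big|\ p_t=p\Big]=(1-p^2)\phi'(p).
$$

Integrate by parts over $p$ and remove the conditioning. The expected increase of $\sum_{i\in\mathcal I}T_i$ in round $t$ is

$$
2\,\mathbb E[p_t\hat p_t]\ge2(1/3-0.12)>0.4 .
$$

After the last round, therefore,

$$
\mathbb E\sum_{i\in\mathcal I}T_i\ge0.4k. \tag{5}
$$

**Step 5: The contradiction.** Let $I_1,\dots,I_n$ be the indices of the records. The probability that a nonzero index repeats tends to zero as $N\to\infty$. So the left side of (5) equals $\sum_j\mathbb ET_{I_j}+o(1)$.

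Replace the covariate of record $j$ by the dummy point. Unless $I_j$ is repeated, it is now unsampled, so its counter has mean $o(1)$ in the modified run. The replacement changes the transcript law by at most $\eta$ in total variation. Also $|T_{I_j}|\le12\sqrt k\,\mathbf 1\{I_j\ne0\}$. Hence, in the original run,

$$
\mathbb ET_{I_j}\le24\rho\eta\sqrt k+o(1).
$$

Summing over $j$ bounds the left side of (5) by $0.24k+o(1)$. This contradicts (5) for large $N$. $\square$

### B.4 Proof of Corollary 6

Validity gives $B\ge0$, so the lower bound follows from Theorem 5.

For the upper bound, first suppose $n\varepsilon^2\ge432\ell^2$. Apply Theorem 4 with $r=n/2$ and use the better of the two calibrators. Otherwise $k/n\le432\ell^2k/(n\varepsilon)^2$, and hidden splitting alone gives the bound. In either case $B+V\le2$, which accounts for the cap in $\Delta_0$.

Without a privacy constraint, use the same calibrators with $\varepsilon=1$ and $\delta=1/n$, together with the non-private statements of Theorem 5. $\square$
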